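\documentclass[preprint,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newdefinition{defn}{Definition}
\newcommand{\ff}{\mathrm{L}}
\newcommand{\rr}{\mathrm{R}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\begin{frontmatter}

\title{Sparse static gains cancel the wave reflections in a path graph of non-identical passive agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Each change of dynamics along a path of agents reflects a part of a travelling wave. The known remedy puts an irrational, model-based absorber at every such boundary. This paper shows that the boundaries can be cancelled collectively, by constant gains at a small fraction of the agents. In an undamped mass--spring chain with arbitrary parameters between fixed positive bounds, changing one gain at every $\ell$th agent reduces the total reflection to $O(\ell|\omega|)$ at all frequencies $|\omega|\le c/\ell$, independently of the length of the chain. In a platoon of $N$ non-identical passive agents with two integrators, bounded parameters and a uniform lower bound on damping, $O(\sqrt N)$ constant gains and a velocity feedback at the last agent give string stability, a stability margin of at least $c/N$ and a bandwidth of at least $c/\sqrt N$. The design uses only the low-frequency gains of the agents. If every agent is to follow the reference over these bands, both counts are of optimal order in the worst case, even among arbitrary linear controllers.
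\end{abstract}

\end{frontmatter}

\section{Introduction}

Vehicle platoons and lumped flexible structures are commonly modelled as $N$ agents coupled along a path graph. With two integrators in the open loop and symmetric coupling, such a system scales badly. Its $\mathcal H_\infty$ norms grow with $N$ \cite{HermanSebek}, and its stability margin decays as $N^{-2}$ \cite{HaoBarooah}. Mistuning improves the margin, but it changes the gains of all agents \cite{Barooah}. Length-independent bounds on relative displacements are known for chains of identical masses \cite{Pates}, and non-identical masses have been described by compositions of M\"obius maps \cite{Yamamoto}.

The wave approach \cite{OConnor,MartinecPlatoon} attributes the bad scaling to reflections and removes them by feedback. Martinec, Herman and \v Sebek \cite{Martinec} extended it to non-identical agents. They identified two sources of reflection, the \emph{soft boundary} between two agents and the \emph{hard boundary} at an agent, and designed an absorber for each. With all these absorbers and one at an end of the path, the system is string stable. The cost is high, however. Each absorber is irrational, and it needs the full models on both sides of its boundary. If the agents differ throughout the platoon, almost every agent has to carry one.

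This paper asks how many agents really have to be modified, and how complicated their controllers have to be. The answer is that a few artificial hard boundaries, each made by one constant gain, can cancel all the boundaries already present. Their number depends on the required bandwidth and not on the number of boundaries.

The difficulty is that small reflections accumulate. In a chain of random masses, waves of every non-zero frequency are exponentially localized \cite{Matsuda}. Correlated disorder can give a transparent band within perturbation theory \cite{Izrailev,Kim}, and a complementary scatterer can make a given medium transparent at a design frequency \cite{Horodynski}. Inverse spectral theory gives exactly reflectionless media and media with closed spectral gaps \cite{Kay,Marchenko}, but it prescribes the medium at every point. Here the medium is given and arbitrary, it may be changed only at sparse points, and the cancellation must hold on a whole band for every length. We are not aware of an earlier result of this kind. Our method is a Newton iteration on shrinking discs with adjustable parameters. This idea comes from KAM theory \cite{Moser,Dinaburg}, although no quasi-periodicity is assumed here.

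The paper contributes: i) a cancellation of the reflections in an undamped chain with bounded parameters, on the band $|\omega|\le c/\ell$, by one gain per $\ell$ agents (Theorem~\ref{thm:transparent}); ii) a string-stable design with $O(\sqrt N)$ constant gains for the passive, damped agents of Definition~\ref{def:adm} (Theorem~\ref{thm:string}); and iii) a worst-case lower bound of the same orders, valid for all linear controllers that make every agent follow the reference over the same bands (Theorem~\ref{thm:lower}).

\section{System model}

All signals are scalar and are written in the Laplace domain. The reference is $X_0=X_{\mathrm{ref}}$, and $T_{0,i}=X_i/X_0$. The agents obey
\begin{align}
X_i&=\rho_i^\ff M_i^\ff\,(X_{i-1}-X_i)+\rho_i^\rr M_i^\rr\,(X_{i+1}-X_i),\qquad 1\le i<N,\label{eq:agent}\\
X_N&=M_N^\ff\big(\rho_N^\ff(X_{N-1}-X_N)-d\,sX_N\big).\label{eq:last}
\end{align}
The left and right open loops $M_i^\ff(s)$, $M_i^\rr(s)$ are given, and each agent is realized minimally. The positive constants $\rho_i^\ff$, $\rho_i^\rr$ and $d$ are the design parameters. An agent $i<N$ is \emph{untouched} if $\rho_i^\ff=\rho_i^\rr=1$. All other agents are \emph{retuned}. The velocity feedback in (\ref{eq:last}) has the form of the first Taylor term of the free-end absorber of \cite{Martinec}.

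\subsection{Soft and hard boundaries}

We consider open loops of the form
\begin{equation}
M_i^\ff(s)=\frac{k_i}{sY_i(s)},\qquad M_i^\rr(s)=\frac{k_{i+1}}{sY_i(s)},\label{eq:ol}
\end{equation}
with constants $k_i>0$. There is a soft boundary wherever $Y_i\ne Y_{i+1}$ and a hard boundary wherever $k_i\ne k_{i+1}$. Both may occur at every index. The choice $Y_i=m_is$ gives the \emph{undamped chain} with masses $m_i$ and springs $k_i$.

\begin{defn}\label{def:adm}
Fix $\Lambda\ge1$. A platoon is \emph{admissible}, with nominal masses $m_i$, if for all $i$:
\begin{enumerate}
\item[a)] $Y_i$ is real rational and positive real, and $Y_i(0)=0$;
\item[b)] $Y_i$ is analytic for $\re s\ge-1/\Lambda$, and $|Y_i'|,|Y_i''|\le\Lambda$ there;
\item[c)] $\re Y_i(\jmath\omega)\ge\min(\omega^2,1)/\Lambda$ for all real $\omega$;
\item[d)] $k_i,m_i\in[1/\Lambda,\Lambda]$ and $|Y_i'(0)-m_i|\le\Lambda i^{-1/2}$.
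\end{enumerate}
\end{defn}

The open loops then contain two integrators and may have any order. Double integrators with PD controllers are admissible. So are the four models simulated in \cite{Martinec} (with $\gamma=1$ there), since for each of them $1/(sM)$ is a positive combination of $s$ and $s/(s+1)$. The designer knows only $\Lambda$, $k_i$ and $m_i$. In the half-plane of b),
\begin{equation}
|Y_i(s)|\le\Lambda|s|,\qquad |Y_i(s)-m_is|\le\Lambda|s|\,\big(|s|+i^{-1/2}\big).\label{eq:Y}
\end{equation}
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\Lambda$ and may change from line to line.

\subsection{Wave components}

Any positive gains can be written in terms of positive \emph{weights} $u_i$, $w_i$ as
\begin{equation}
\rho_i^\ff=w_i/u_i,\qquad\rho_i^\rr=w_{i+1}/u_i,\qquad d=1/(u_Nk_N).\label{eq:weights}
\end{equation}
Agent $i$ is untouched if $w_i=u_i=w_{i+1}$. Put $\kappa_i=w_ik_i$, $F_i=\kappa_i(X_{i-1}-X_i)/s$ and $F_{N+1}=X_N$. The state at the \emph{cut} $i$, which lies just behind agent $i$, is $Z_i=(X_i,F_{i+1})^{\mathsf T}$. Equations (\ref{eq:agent})--(\ref{eq:ol}) become
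\begin{equation}
Z_{i-1}=Q_i(s)Z_i,\qquad
Q_i(s)=\begin{pmatrix}1&s/\kappa_i\\0&1\end{pmatrix}\begin{pmatrix}1&0\\u_iY_i(s)&1\end{pmatrix}.\label{eq:Q}
\end{equation}
We write $Q_i^0$ for this matrix with $Y_i$ replaced by $m_is$. A product $Q_i^0(\jmath\omega)\cdots Q_{i'}^0(\jmath\omega)$ over consecutive agents is called an \emph{undamped product}. Matrix norms are spectral norms.

The forward and backward waves are $A_i=(X_i+F_{i+1})/2$ and $B_i=(X_i-F_{i+1})/2$. Thus $X_i=A_i+B_i$ and $B_N=0$. The intensity and the power flow are
\[
E_i=|Z_i|^2=2|A_i|^2+2|B_i|^2,\qquad J_i=\re(\bar X_iF_{i+1})=|A_i|^2-|B_i|^2 .
\]

\begin{lem}\label{lem:basic}
i) For $s=\jmath\omega$ we have $J_N=E_N/2$ and
\begin{equation}
J_{i-1}=J_i+u_i\re Y_i(\jmath\omega)\,|X_i|^2.\label{eq:flux}
\end{equation}
ii) Let $U$ be an undamped product. The image of $(A,B)=(1,0)$ satisfies $|A|\ge1$, $|B|\le\|U\|-1$ and $\|U\|^{-1}\le|X|\le\|U\|$. If some non-zero vector and its image both satisfy $|B|\le\varrho|A|$ with $\varrho<1$, then $\|U\|\le(1+\varrho)/(1-\varrho)$.

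iii) Suppose that all products of consecutive matrices from $U_1,\dots,U_n$ have norm at most $\Gamma\ge1$, and that $\sum\|V_i-U_i\|\le\epsilon$. Then corresponding products of the $V_i$ and the $U_i$ differ by at most $\Gamma(e^{\Gamma\epsilon}-1)$.
\end{lem}

\begin{proof}
Part i) follows from (\ref{eq:Q}). Hence $U$ preserves $J$, and $\det U=1$. In the coordinates $(A,B)$ it has the form $\left(\begin{smallmatrix}\alpha&\bar\beta\\\beta&\bar\alpha\end{smallmatrix}\right)$ with $|\alpha|^2-|\beta|^2=1$ and norm $|\alpha|+|\beta|$. This gives the first claim of ii). Next, let $\zeta$ and $\zeta'$ be the values of $B/A$ for the vector and its image, and let $S_\zeta=(1-|\zeta|^2)^{-1/2}\left(\begin{smallmatrix}1&\bar\zeta\\\zeta&1\end{smallmatrix}\right)$. The matrix $S_{\zeta'}^{-1}US_\zeta$ preserves $J$ and the line $B=0$, so it is unitary. It remains to note that $\|S_\zeta^{\pm1}\|^2=(1+|\zeta|)/(1-|\zeta|)$. For iii), expand the product in the differences $V_i-U_i$.
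\end{proof}

\section{Cancellation of reflections in a path graph}

We start with the undamped chain. At $s\to0$, a uniform part with $u_i=w_i=W$ has the impedance $F/X=W\sqrt{mk}$. A soft boundary between $m=1$ and $m=3$ therefore reflects with the DC gain $(1-\sqrt3)/(1+\sqrt3)\approx-0.27$, as in the example of \cite{Martinec}. A hard boundary with $\rho^\rr=1/\sqrt3$ cancels this DC gain.

The same matching can be applied to the average impedances of blocks of $\ell$ agents. It leaves a reflection $O(\ell^2\omega^2)$ per block, and nothing prevents these remainders from adding up along the chain. The next theorem shows that a small correction of the gains stops the accumulation.

\begin{thm}\label{thm:transparent}
There are $c_1,C>0$, depending only on $\Lambda$, with the following property. For all integers $N,\ell\ge1$ and all $m_i,k_i\in[1/\Lambda,\Lambda]$, there are weights $u_i=w_i\in[1/C,C]$, constant on each of the blocks $\{1,\dots,\ell\}$, $\{\ell+1,\dots,2\ell\},\dots$, such that every undamped product $U$ satisfies
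\begin{equation}
\|U\|\le1+C\ell|\omega|\qquad\text{for }|\omega|\le c_1/\ell.\label{eq:transparent}
\end{equation}
In particular, on this band the undamped chain satisfies, for all $i$,
\[
|B_i|\le C\ell|\omega|\,|A_i|,\qquad\big||T_{0,i}(\jmath\omega)|-1\big|\le C\ell|\omega| .
\]
\end{thm}

Apart from the feedback at the last agent, only the right gains of the agents $\ell,2\ell,\dots$ are changed. The interpretation is that the whole chain, however long, obeys the same bound on reflection as a single block.

We reduce the theorem to a scalar equation. Add agents with $m_i=k_i=1$ to complete the last block. Repeat the resulting $P$ blocks periodically and index them by $b\in\mathbb Z$, increasing towards the leader. Let $\bar m_b$ and $\bar c_b$ be the averages of $m_i$ and $1/k_i$ over block $b$, and let $\tau_b=(\bar m_b\bar c_b)^{1/2}\in[1/\Lambda,\Lambda]$. Give the block the weight $(\bar c_b/\bar m_b)^{1/2}e^{g}$. The product of its matrices $Q_i^0(s)$ is then
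\[
I+\ell s\,\tau_b\begin{pmatrix}0&e^{-g}\\e^{g}&0\end{pmatrix}+O(\ell^2|s|^2).
\]
Put $\ell s=\eta z$, where $\eta>0$ is small. The block maps the ratio $\zeta=B/A$ at its rear cut to the ratio
\begin{equation}
\begin{aligned}
\Phi_b(z,\zeta,g)&=\zeta-\eta z\,\phi_b(z,\zeta,g),\\
\phi_b(z,\zeta,g)&=\tau_b\big(2\zeta\cosh g+(1+\zeta^2)\sinh g\big)+O(\eta)
\end{aligned}\label{eq:Phi}
\end{equation}
at its front cut. The function $\phi_b$ is analytic for complex $|z|\le3$, $|\zeta|\le1$, $|g|\le1$. It has real Taylor coefficients, and the remainder is uniform in $b$, $\ell$ and $P$. For imaginary $z$ and real $g$, the map $\Phi_b$ is an automorphism of the unit disc, since it preserves the sign of $J$.

We look for real numbers $g_b$ and small functions $\zeta_b(z)$ such that
\begin{equation}
\zeta_{b+1}(z)=\Phi_b(z,\zeta_b(z),g_b),\qquad|z|\le1.\label{eq:inv}
\end{equation}
The linearization of (\ref{eq:inv}) is singular at the resonances of the periodic chain, and their number is proportional to $P$. The key lemma says that the gains can remove all these singularities at once, with a bound independent of $P$. For a sequence of functions, $\|f\|_{R,p}$ denotes the largest modulus of the derivatives of orders $0,\dots,p$ of the $f_b$ on $|z|\le R$.

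\begin{lem}\label{lem:linear}
There are $\epsilon_*,C>0$, depending only on $\Lambda$, such that the following holds. Let $0<\eta\le\epsilon_*$ and $1\le R\le2$. Let $\vartheta_b,\beta_b,f_b$ be $P$-periodic sequences of functions that are analytic near $|z|\le R$ and have real Taylor coefficients. Assume that each $\vartheta_b$ is odd and that
\[
\|\vartheta-2\tau z\|_{R,5}\le\epsilon_*,\qquad\|\beta-\tau\|_{R,2}\le\epsilon_* .
\]
Then there are $P$-periodic sequences of real numbers $\gamma_b$ and of analytic functions $q_b$ on $|z|<R$, with real Taylor coefficients, such that
\begin{gather}
q_{b+1}=e^{-\eta\vartheta_b}q_b+\eta\,(f_b-\beta_b\gamma_b),\label{eq:lin}\\
|\gamma_b|\le C\|f\|_{R,2},\qquad|q_b(z)|\le\frac{C\|f\|_{R,2}}{R-|z|}.\nonumber
\end{gather}
\end{lem}

The lemma is proved in \ref{app:linear}. In \ref{app:newton} it is used to solve (\ref{eq:inv}), which proves Theorem~\ref{thm:transparent}.

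\section{Controllers for the platoon}

An admissible agent attenuates a slow wave by a factor $1-\Theta(\omega^2)$. Even with the absorbers of \cite{Martinec}, where $T_{0,i}$ is a product of $i$ wave transfer functions, agent $i$ thus has a bandwidth of order $i^{-1/2}$. This suggests using Theorem~\ref{thm:transparent} with blocks of length proportional to $\sqrt i$. Frequencies just above the band are, however, attenuated only by a constant factor, and they may resonate further downstream. We stop them by short filters, which are also made of constant gains.

\subsection{Low-pass ladder}

The filter must attenuate strongly and must not resonate internally. We use the Bessel ladder, whose element values are those of Chu's circuit for spherical waves \cite{Chu}.

\begin{defn}
Let $n\ge1$ and $\delta=2^n/(2n)$. A \emph{ladder of order $n$} consists of $n$ consecutive agents. The $h$th of them, counted from the rear, has weights given by $u_im_i=(4h-3)\delta$ and $1/\kappa_i=(4h-1)\delta$.
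\end{defn}

\begin{lem}\label{lem:ladder}
i) If $2^n|\omega|\le1/2$, every undamped product within a ladder of order $n$ has norm at most $1+C2^n|\omega|$.

ii) For each $\varrho<1$ there is $C_\varrho$, depending only on $\varrho$ and $\Lambda$, such that the following holds for $n\ge C_\varrho$. Let the ladder consist of admissible agents with indices $i>4^n$. Let $s=\jmath\omega$ with $2^n|\omega|\le12$, and let $|B|\le\varrho|A|$ at the rear cut. Then $E\le C_\varrho E_{\mathrm{front}}$ at every cut of the ladder. If also $2^n|\omega|\ge6$, then $E_{\mathrm{rear}}\le C_\varrho16^{-n}E_{\mathrm{front}}$.
\end{lem}

The proof is given in \ref{app:ladder}.

\subsection{Placement of the gains}\label{sec:design}

Let $\ell_n=\lfloor c_12^n/12\rfloor$, and let $n_0\ge1$ be the first index with $\ell_{n_0}\ge1$. The first $4^{n_0}$ agents get the weights $u_i=w_i=1$. The others are divided into the \emph{sections}
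\[
\{i:\ 4^n<i\le\min(4^{n+1},N)\},\qquad n\ge n_0,\quad4^n<N.
\]
Section $n$ begins with a ladder of order $n$, unless it contains agent $N$, in which case it has no ladder. The rest of the section is called its \emph{line}. The line gets the weights of Theorem~\ref{thm:transparent} for $\ell=\ell_n$ and its own $m_i$, $k_i$. Undamped products within this line then have norm at most $1+C2^n|\omega|$ whenever $2^n|\omega|\le12$.

Section $n$ contains at most $C2^n$ retuned agents, so there are at most $C\sqrt N$ in total. Their positions depend only on $N$ and $\Lambda$. Since $\delta\ge1$, all weights satisfy $u_i\ge1/C$ and $w_i\le C$. Hence all gains in (\ref{eq:weights}) are at most $C$.

\subsection{Stability of the controllers}

As in \cite{Martinec}, the system is $L_2$ string stable if the norms $\|T_{0,i}\|_\infty$ have a bound independent of $i$ and $N$.

\begin{thm}\label{thm:string}
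An admissible platoon is asymptotically stable for all positive gains. With the gains of Section~\ref{sec:design}, which retune at most $C\sqrt N$ agents, it has the following properties:
\begin{enumerate}
\item[i)] all its poles satisfy $\re s\le-c/N$;
\item[ii)] $\|T_{0,i}\|_\infty\le C$ for all $i$, so it is $L_2$ string stable;
\item[iii)] $|B_i|\le C\sqrt N|\omega|\,|A_i|$ and $\big||T_{0,i}(\jmath\omega)|-1\big|\le C\sqrt N|\omega|$ for all $i$ and $\omega$.
\end{enumerate}
The constants depend only on $\Lambda$.
\end{thm}

The proof is given in \ref{app:string}. By iii), every agent satisfies $1/2\le|T_{0,i}(\jmath\omega)|\le2$ for $|\omega|\le c/\sqrt N$. This is the order of bandwidth that the last agent has with an exact absorber at every boundary.

\subsection{The least number of modified agents}

String stability alone gives no useful lower bound, because a sufficiently slow filter on the reference hides all resonances. We therefore require that every agent follows the reference at a given frequency.

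\begin{thm}\label{thm:lower}
Let two agent models satisfy $Y(s)=m's+O(s^2)$ and $Y(s)=m''s+O(s^2)$, with distinct $m',m''>0$. There is $c>0$, depending on these models, such that for every $N$ and $0<\Omega\le c$ some platoon of these two types, with $k_i=1$, has the following property. Let the control laws of $K$ agents, including the last one, be replaced by arbitrary LTI controllers, which may communicate and know the reference. If $\Gamma^{-1}\le|T_{0,i}(\jmath\Omega)|\le\Gamma$ for all $i$, then
\[
K\ge\frac{c\,N\Omega}{\ln(2\Gamma)} .
\]
\end{thm}

\begin{proof}
Constants in this proof depend on the two models. We use the classical quarter-wave stack: runs of the two types alternate, and a run of mass $m$ has $\lceil\pi/(2\Omega\sqrt m)\rceil$ agents. Take $X_0=1$ and define $Z_i$ with unit weights. Then (\ref{eq:Q}) holds at every unmodified agent. At $s=\jmath\Omega$, the matrices of one run and of one period are
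\[
\begin{pmatrix}0&\jmath/\sqrt m\\\jmath\sqrt m&0\end{pmatrix}+O(\Omega),\qquad
V=-\begin{pmatrix}\sqrt{m''/m'}&0\\0&\sqrt{m'/m''}\end{pmatrix}+O(\Omega).
\]
By the first formula, the outputs at the two ends of an unmodified run bound the states at both ends, so $|Z|\le C\Gamma$ there. For small $\Omega$, the matrix $V$ has eigenvalues $\lambda^{\pm1}$ with $|\lambda|\ge1+c$ and a well-conditioned eigenbasis. Hence $\max(|V^tZ|,|V^{-t}Z|)\ge c(1+c)^t|Z|$.

Apply this at the middle cut of $2t$ consecutive unmodified periods, where $|Z|\ge1/\Gamma$. It gives $(1+c)^t\le C\Gamma^2$. So every unmodified stretch has at most $C\ln(2\Gamma)/\Omega$ agents, and there are at most $K$ such stretches.
\end{proof}

Take $\Gamma=2$. The choice $\Omega=c/\ell$ shows that the order $N/\ell$ in Theorem~\ref{thm:transparent} is optimal. The choice $\Omega=c/\sqrt N$ does the same for the order $\sqrt N$ in Theorem~\ref{thm:string}. For this task, dynamics and communication in the modified agents save at most a constant factor in the worst case.

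\subsection{Discussion of the controllers}

The design adds no state to any agent. It needs only the numbers $m_i$ and $k_i$, and no error in these numbers can destabilize the platoon. The uniform bounds are proved for the accuracy in Definition~\ref{def:adm}d). If all agents may be retuned, the choice $u_i=1/m_i$, $w_i=1/k_i$ simply makes the undamped chain uniform. The point of the theorems is that almost all agents can stay untouched.

There are also limitations. The gains in a line are computed off-line from the parameters of the whole line. The given hard boundaries must have constant ratios $M_i^\rr/M_i^\ff$ whose cumulative products are bounded above and below, whereas \cite{Martinec} allows dynamic ratios and does not need passivity. The ladders use small gains, and the bounds concern the reference input only, not disturbances acting on individual agents. Finally, the constants have not been optimized, so the theorems describe scaling with $N$ and do not indicate the saving in a short platoon.

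\section{Conclusion}

Soft and hard boundaries need not be absorbed one at a time. In an undamped chain with bounded parameters, a fixed number of constant gains per wavelength keeps the total reflection small on a whole band, at any length. For admissible platoons this gives string stability and the natural bandwidth $N^{-1/2}$ with order $\sqrt N$ retuned agents, and no linear controllers achieve that bandwidth with a smaller order in the worst case. The smallest number of gains per wavelength and the treatment of dynamic hard boundaries remain open.

\appendix

\section{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

\emph{Step 1: resonances.} For $x\in\mathcal I=[-R,R]$, the function $\theta_b(x)=\vartheta_b(\jmath x)/\jmath$ is real and odd. Fix a linear operator $\mathcal E$ that extends functions on $\mathcal I$ to functions supported in $(-3,3)$. We take it bounded in $C^2$ and $C^5$, uniformly in $R$, and commuting with conjugation and with $x\mapsto-x$. A finite-order reflection at the end points, followed by a cut-off, has these properties. Extend $\theta_b$ to $\mathbb R$ as $2\tau_bx+\mathcal E(\theta_b-2\tau_bx)$. For small $\epsilon_*$ we have $\theta_b'\ge1/\Lambda$. Define $\psi_b$, $b\in\mathbb Z$, by
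\[
\psi_0=1,\qquad\psi_{b+1}=e^{-\jmath\eta\theta_b}\psi_b .
\]
A point $x\in\mathcal I$ is a \emph{resonance} if $\psi_P(x)=1$.

Let $\mathcal X$ be the real Banach space of $P$-periodic sequences of functions $f_b\in C^2(\mathcal I)$ with $f_b(-x)=\overline{f_b(x)}$, normed by $\|f\|=\max_b\|f_b\|_{C^2}$. We regard the given $f$ and $\beta$ as elements of $\mathcal X$ through $z=\jmath x$. Call $f\in\mathcal X$ \emph{null} if $\sum_{b=0}^{P-1}f_b/\psi_{b+1}=0$ at every resonance. The null elements form a closed subspace. We first find $\gamma$ for which $f-\beta\gamma$ is null.

\emph{Step 2: moving the forcing along the chain.} For $f\in\mathcal X$ define
\begin{align*}
\mathcal K_b(x,y)&=\frac{1-e^{-\jmath\eta(\theta_b(x)-\theta_b(y))}}{\jmath\eta\,(x-y)},\\
h_{ba}(x)&=\frac{\eta}{2\pi}\int\mathcal K_b(x,y)\,\frac{\psi_{b+1}(y)}{\psi_{a+1}(y)}\,\mathcal Ef_a(y)\,dy .
\end{align*}
The kernel is the product of $\int_0^1\theta_b'(y+t(x-y))\,dt$ and $\int_0^1e^{-\jmath t\eta(\theta_b(x)-\theta_b(y))}dt$. Therefore
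\begin{equation}
\|\mathcal K_b-2\tau_b\|_{C^4([-3,3]^2)}\le C\epsilon_* .\label{eq:kernel}
\end{equation}
The phase of $\psi_{b+1}/\psi_{a+1}$ is $-\eta(b-a)$ times an average of the functions $\theta$. This average has its first derivative at least $1/\Lambda$ and bounded second and third derivatives. Two integrations by parts give, for $\chi\in C^2$ supported in $(-3,3)$,
\begin{equation}
\Big|\int\chi\,\frac{\psi_{b+1}}{\psi_{a+1}}\,dy\Big|\le\frac{C\|\chi\|_{C^2}}{(1+\eta|b-a|)^2}.\label{eq:osc}
\end{equation}
Since $\sum_a\eta(1+\eta|b-a|)^{-2}\le3$, the sums $h_b=\sum_{a\in\mathbb Z}h_{ba}$ define an element $h\in\mathcal X$.

We claim that $f-h$ is null. Put $D_b=\psi_b(y)/\psi_b(x)$. The kernel satisfies the Christoffel--Darboux type identity
\[
D_{b+1}-D_b=\jmath\eta\,(x-y)\,\mathcal K_b(x,y)\,D_{b+1}.
\]
Let $\Theta=\eta\sum_{b=0}^{P-1}\theta_b$ and $\varphi=\mathcal Ef_a/\psi_{a+1}$. For a positive integer $t$, telescoping gives
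\[
\sum_{b=-tP}^{tP-1}\frac{h_{ba}(x)}{\psi_{b+1}(x)}
=\frac1\pi\int\frac{\sin\big(t(\Theta(x)-\Theta(y))\big)}{x-y}\,\varphi(y)\,dy .
\]
After the substitution $\xi=\Theta(y)-\Theta(x)$, this is Dirichlet's integral of a compactly supported $C^1$ function. It tends to $\varphi(x)$ as $t\to\infty$. Hence
\[
\sum_{b\in\mathbb Z}\frac{h_{ba}(x)}{\psi_{b+1}(x)}=\frac{f_a(x)}{\psi_{a+1}(x)},\qquad x\in\mathcal I .
\]
At a resonance, the summand is unchanged when $a$ and $b$ are both shifted by $P$. Summing over one period of $a$ and all $b$ is then the same as summing over one period of $b$ and all $a$. This proves the claim.

\emph{Step 3: contraction.} By (\ref{eq:kernel}), each $h_b$ is almost constant, so it can almost be cancelled by a gain. Let
\[
\gamma_b(f)=\frac\eta\pi\sum_{a\in\mathbb Z}\int\frac{\psi_{b+1}}{\psi_{a+1}}\,\mathcal Ef_a\,dy,\qquad
\mathcal Sf=h-\beta\,\gamma(f).
\]
The numbers $\gamma_b(f)$ are $P$-periodic. They are real because $y\mapsto-y$ conjugates the integrand. By (\ref{eq:osc}), $|\gamma_b(f)|\le C\|f\|$.

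The difference $h_b-\tau_b\gamma_b(f)$ is given by the formula for $h_b$ with $\mathcal K_b-2\tau_b$ in place of $\mathcal K_b$. Differentiate it up to twice in $x$ and apply (\ref{eq:kernel}) and (\ref{eq:osc}). Together with the assumption on $\beta$, this gives $\|\mathcal Sf\|\le C\epsilon_*\|f\|\le\|f\|/2$ for small $\epsilon_*$. By Step 2, $f-\beta\gamma(f)-\mathcal Sf$ is null. Consequently
\[
\gamma=\sum_{n\ge0}\gamma(\mathcal S^nf)
\]
makes $f-\beta\gamma$ null, and $|\gamma_b|\le C\|f\|_{R,2}$.

\emph{Step 4: the analytic solution.} Return to the disc and put $\tilde f_b=f_b-\beta_b\gamma_b$. Let $\Psi_0=1$ and $\Psi_{b+1}=e^{-\eta\vartheta_b}\Psi_b$. The periodic solution of (\ref{eq:lin}) is
\[
q_b=\frac{\eta}{1-\Psi_P}\sum_{a=b-P}^{b-1}\frac{\Psi_b}{\Psi_{a+1}}\,\tilde f_a .
\]
The function $\vartheta_b$ is imaginary on the imaginary axis, and $\re\vartheta_b'\ge1/\Lambda$. So $\re\vartheta_b(z)$ has the sign of $\re z$ and modulus at least $|\re z|/\Lambda$. The zeros of $1-\Psi_P$ are therefore the points $\jmath x$ with $x$ a resonance, and they are simple. The sum vanishes there by Step 3. Thus $q_b$ is analytic for $|z|<R$, and it has real Taylor coefficients.

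Take the maximum over $b$ in (\ref{eq:lin}), read forwards if $\re z>0$ and backwards if $\re z<0$. This gives $|q_b(z)|\le C\|f\|_{R,2}/|\re z|$. On a circle $|z|=r<R$ we have $|z^2+r^2|=2r|\re z|$. By the maximum principle, $|(z^2+r^2)q_b(z)|\le C\|f\|_{R,2}$ for $|z|\le r$. Letting $r\to R$ gives the bound on $q_b$.\qed

\section{Proof of Theorem~\ref{thm:transparent}}\label{app:newton}

We solve (\ref{eq:inv}) by Newton's method. No constant below depends on $\eta$. Put
\[
r_n=1+2^{-n},\qquad\delta_n=2^{-n-2},\qquad R_n=r_n-\delta_n,
\]
so that $r_{n+1}=R_n-\delta_n$. At stage $n$ we have $P$-periodic real numbers $g_b$ and functions $\zeta_b$. These functions are analytic near $|z|\le r_n$, are bounded by $1/2$ on that disc, have real Taylor coefficients and vanish at $z=0$. Define
\[
\tilde\zeta_b=\Phi_b(z,\zeta_b,g_b),\qquad e_b=\frac{\tilde\zeta_b-\zeta_{b+1}}{\eta z},\qquad
\sigma_n=\eta+\max_b|g_b|+\|\zeta\|_{R_n,5}.
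\]
We start from $\zeta=0$, $g=0$, for which $\|e\|_{r_0,0}\le\epsilon_0:=C_0\eta$ by (\ref{eq:Phi}). The induction hypothesis is
\[
\|e\|_{r_n,0}\le\epsilon_n:=2^{-9n}\epsilon_0,\qquad\sigma_n\le\sigma_*,
\]
where $\sigma_*$ is a small constant depending only on $\Lambda$.

Let $v_b(z)=1-\zeta_b(z)\zeta_b(-z)$ and $\tilde v_b(z)=1-\tilde\zeta_b(z)\tilde\zeta_b(-z)$. With derivatives evaluated at $(z,\zeta_b,g_b)$, put
\[
\vartheta_b=-\frac1\eta\log\frac{v_b\,\partial_\zeta\Phi_b}{\tilde v_b},\qquad
\beta_b=\frac{\partial_g\phi_b}{\tilde v_b},\qquad f_b=\frac{e_b}{\tilde v_b},
\]
using the principal logarithm. By (\ref{eq:Phi}) and Cauchy's estimates, the following hold in the norm $\|\cdot\|_{R_n,5}$:
\begin{gather*}
\partial_\zeta\Phi_b=1-\eta z\,\big(2\tau_b+O(\sigma_n)\big),\qquad\partial_g\phi_b=\tau_b+O(\sigma_n),\\
v_b=1+O(\sigma_n),\qquad\tilde v_b=v_b+O(\eta\sigma_n).
\end{gather*}
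Hence $\vartheta_b-2\tau_bz$ and $\beta_b-\tau_b$ are $O(\sigma_n)$ in this norm.

For imaginary $z$ we have $v_b=1-|\zeta_b|^2$ and $\tilde v_b=1-|\tilde\zeta_b|^2$. Since $\Phi_b$ is then an automorphism of the disc, $|\partial_\zeta\Phi_b|=\tilde v_b/v_b$. Thus $\vartheta_b$ is imaginary on the imaginary axis. As its Taylor coefficients are real, it is odd. For small $\sigma_*$, Lemma~\ref{lem:linear} therefore applies with $R=R_n$. Since $\|f\|_{R_n,2}\le C\epsilon_n\delta_n^{-2}$, it gives
\[
\max_b|\gamma_b|+\|q\|_{r_{n+1},0}\le C\epsilon_n\delta_n^{-3}.
\]

The next iterate is $\zeta_b+zv_bq_b$ and $g_b+\gamma_b$. Its residual $e_b^+$ follows from Taylor's formula for $\phi_b$:
\begin{align*}
\eta e_b^+={}&\tilde v_b\big[e^{-\eta\vartheta_b}q_b+\eta(f_b-\beta_b\gamma_b)-q_{b+1}\big]\\
&+(\tilde v_b-v_{b+1})\,q_{b+1}+\eta\,O\big((|q_b|+|\gamma_b|)^2\big).
\end{align*}
The bracket vanishes by (\ref{eq:lin}). Moreover $|\tilde v_b-v_{b+1}|\le C\eta\epsilon_n$, because $\tilde\zeta_b-\zeta_{b+1}=\eta ze_b$. It follows that
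\[
\|e^+\|_{r_{n+1},0}\le C2^{6n}\epsilon_n^2\le\epsilon_{n+1},
\]
provided that $C\epsilon_0\le2^{-9}$. Cauchy's estimates also give
\[
\sigma_{n+1}\le\sigma_n+C\epsilon_n\delta_n^{-8}\le\sigma_n+C2^{-n}\eta .
\]
So $\sigma_n\le C\eta$ at all stages, and the new iterate is bounded by $C\eta$ on $|z|\le r_{n+1}$. The induction closes for a sufficiently small $\eta$ that depends only on $\Lambda$.

The iterates converge uniformly on $|z|\le1$ to a solution of (\ref{eq:inv}) with $|g_b|,|\zeta_b|\le C\eta\le1/2$. The Schwarz lemma gives $|\zeta_b(z)|\le C\eta|z|=C\ell|s|$. Take $c_1=\eta$ and $s=\jmath\omega$ with $|\omega|\le c_1/\ell$. A product over complete blocks maps a vector with $B/A=\zeta_b$ to a vector with $B/A=\zeta_{b'}$. By Lemma~\ref{lem:basic}ii), its norm is at most $1+C\ell|\omega|$. A general undamped product contains in addition at most two incomplete blocks, each equal to $I+O(\ell|\omega|)$. This proves (\ref{eq:transparent}). The remaining claims follow from $B_N=0$ and Lemma~\ref{lem:basic}ii).\qed

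\section{Proof of Lemma~\ref{lem:ladder}}\label{app:ladder}

Write $(x_{2h},x_{2h-1})$ for the state $(X,F)$ at the cut that lies $h$ agents before the rear cut of the ladder. By (\ref{eq:Q}),
\begin{equation}
x_{r+1}=x_{r-1}+\big((2r+1)\delta s+\epsilon_r\big)x_r,\qquad0\le r<2n.\label{eq:ladder}
\end{equation}
Here $\epsilon_r=u_i(Y_i-m_is)$ for even $r$, with $i$ the corresponding agent, and $\epsilon_r=0$ for odd $r$.

If all $\epsilon_r$ vanish and $x_{-1}=x_0=1$, the solution $y_r$ is the Bessel polynomial of degree $r$ in $\delta s$. At $s=\jmath\omega$, the classical formula for the modulus of a spherical Hankel function \cite[Sec.~10.49(iv)]{DLMF} reads
\begin{equation}
|y_r|^2=\sum_{t=0}^r\frac{(r+t)!}{(r-t)!}\binom{2t}{t}\Big(\frac{\delta\omega}2\Big)^{2t}.\label{eq:bessel}
\end{equation}
In particular, $|y_r|$ does not decrease with $r$. Put $\nu=2^n|\omega|=2n\delta|\omega|$.

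For i), use $(r+t)!/(r-t)!\le(r(r+1))^t$ and $\binom{2t}t\le4^t$. For $r\le2n$ and $\nu\le1/2$, they give $|y_r|^2\le(1-2\nu^2)^{-1}\le1+4\nu^2$. This solution has $J=1$, so $|B|^2\le2\nu^2$ and $|B/A|^2\le\min(2\nu^2,1/3)$ at every cut. Lemma~\ref{lem:basic}ii) gives the claim.

For ii), (\ref{eq:Y}) and $u_i\le C2^n$ give $|\epsilon_r|\le\epsilon:=C2^{-n}$. Let $A$, $B$ be the waves at the rear cut. The solution with the same initial values and with $\epsilon_r=0$ is $x_r^0=Ay_r+(-1)^rB\bar y_r$. It satisfies
\[
(1-\varrho)|A|\,|y_r|\le|x_r^0|\le2|A|\,|y_r| .
\]
Let $\Delta_r=x_r-x_r^0$ and $S=\max_r|x_r/y_r|$. The Wronskian $W_r=\Delta_{r+1}y_r-\Delta_ry_{r+1}$ obeys $W_{-1}=0$ and $W_r=-W_{r-1}+\epsilon_rx_ry_r$. Since $|y_r|$ is monotone, $|W_r|\le2n\epsilon S|y_r|^2$. Dividing by $|y_ry_{r+1}|$ and summing, we get $|\Delta_r/y_r|\le4n^2\epsilon S$.

As $n^2\epsilon\to0$, for large $n$ we obtain first $S\le4|A|$ and then
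\[
\tfrac12(1-\varrho)|A|\,|y_r|\le|x_r|\le4|A|\,|y_r| .
\]
The bound on $E$ now follows from the monotonicity of $|y_r|$. Finally, the last term of (\ref{eq:bessel}) gives $|y_r|\ge(2r-1)!!\,|\delta\omega|^r\ge(r\delta|\omega|/e)^r$. For $\nu\ge6$ this yields $|y_{2n}|\ge4^n$, which proves the bound on $E_{\mathrm{rear}}$.\qed

\section{Proof of Theorem~\ref{thm:string}}\label{app:string}

We normalize solutions of (\ref{eq:Q}) by $Z_N=(1,1)^{\mathsf T}$ and take $\omega\ge0$. Two properties of the design are used repeatedly.

First, let $2^n\omega\le1/2$. Multiplying the bounds for the lines and the ladders, we find that every undamped product over agents $i\le4^{n+1}$ satisfies
\begin{equation}
\|U\|\le\exp\Big(C\omega\sum_{0\le n'\le n}2^{n'}\Big)\le1+C2^n\omega .\label{eq:head}
\end{equation}
Second, $u_i+1/\kappa_i\le C2^n$ in section $n$, and the sum of these numbers over the section is at most $C4^n$. Hence (\ref{eq:Y}) gives, for $2^n\omega\le12$,
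\begin{equation}
\sum_{i\le4^{n+1}}\|Q_i(\jmath\omega)-Q_i^0(\jmath\omega)\|\le C(4^n\omega^2+2^n\omega)\le C2^n\omega .\label{eq:pert}
\end{equation}

\emph{Stability and part i).} The open loops have no zeros in $\re s\ge-1/\Lambda$. A closed-loop pole in this half-plane thus gives a non-zero solution with $X_0=0$. Multiply the equation of agent $i$ by $su_iY_i\bar X_i$ and sum over $i$. The result is
\[
s\Sigma+\sum_i\kappa_i|X_i-X_{i-1}|^2=0,\qquad\Sigma=\sum_iu_iY_i(s)|X_i|^2+|X_N|^2 .
\]
The sum in the first equation is positive. So $s\ne0$ and $\re\Sigma=-|\Sigma|\re s/|s|$. If $\re s\ge0$, then $\re\Sigma>0$ by a) and c), a contradiction. This proves asymptotic stability for all positive gains.

Now suppose that $s=-\alpha+\jmath\omega$ is a pole with $0<\alpha\le c_0/N$, where $c_0$ is small. From $\re\Sigma=\alpha|\Sigma|/|s|$ and $\alpha\le|s|$ we get
\[
\sum_iu_i\big(\re Y_i(s)-\alpha|Y_i(s)|/|s|\big)|X_i|^2\le0 .
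\]
By b), c) and (\ref{eq:Y}), this forces $\min(\omega^2,1)\le2\Lambda^2\alpha$, so $|s|^2\le Cc_0/N$. Then (\ref{eq:head}) applies to the whole platoon, and
\[
\sum_i\|Q_i(s)-Q_i^0(\jmath\omega)\|\le C\sum_i\Big(u_i+\frac1{\kappa_i}\Big)\Big(\alpha+|s|^2+\frac{|s|}{\sqrt i}\Big)\le C\sqrt{c_0}.
\]
Lemma~\ref{lem:basic} gives $|X_0|\ge1-C\sqrt{c_0}$. For small $c_0$ this contradicts $X_0=0$.

\emph{Part ii), low frequencies.} Let $0<\omega\le\omega_0$, where $\omega_0$ is a sufficiently small constant. Let $n_1$ be the largest index with $2^{n_1}\omega\le1/2$, and let $n_2$ be the smallest with $2^{n_2}\omega\ge6$. Then $n_1\ge n_0$, $n_2-n_1\le5$ and $2^{n_2}\omega<12$.

By a \emph{stretch} we mean either the set of all agents $i\le4^{n_1+1}$, or the line of a section $n$ with $n_1<n\le n_2$. Undamped products within a stretch are bounded by $C$. By (\ref{eq:pert}) and Lemma~\ref{lem:basic}iii), so are the actual products. Their determinants equal one, so their inverses are bounded too. Thus $E_i$ stays within a constant factor of its value $E_*$ at the front cut of the stretch.

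We claim that at the front cut
\begin{equation}
J_*\ge cE_* .\label{eq:good}
\end{equation}
If the stretch ends at agent $N$, this follows from $J_*\ge J_N=E_N/2$. Otherwise the stretch contains a complete line of at least $2\cdot4^{n_1}\ge\omega^{-2}/8$ agents, where all weights lie in $[1/C,C]$. For $i$ and $i+h$ in this line, (\ref{eq:Q}) gives
\[
X_i-X_{i+h}=\jmath\omega\sum_{t=i+1}^{i+h}\frac{F_t}{\kappa_t},\qquad|F_t-F_{i+1}|\le Ch\omega\sqrt{E_*}.
\]
Hence $|X_i-X_{i+h}|\ge ch\omega|F_{i+1}|-C(h\omega)^2\sqrt{E_*}$. At least one of $|X_i|$ and $|F_{i+1}|$ exceeds $c\sqrt{E_*}$. Choose $h=\lfloor c'/\omega\rfloor$ with a small constant $c'$. In both cases $|X_i|^2+|X_{i+h}|^2\ge cE_*$. Summing over the line gives $\sum|X_i|^2\ge c\,\omega^{-2}E_*$. Now (\ref{eq:flux}) and c) prove (\ref{eq:good}).

For the first stretch, (\ref{eq:good}) and $J_0\le|X_0|\sqrt{E_0}$ give $E_0\le C|X_0|^2$. For the other stretches, (\ref{eq:good}) says that $|B|\le\varrho|A|$ at the front cut of the line, with a constant $\varrho<1$ that does not depend on $\omega_0$. If the section has a ladder, this cut is its rear cut. For small $\omega_0$ the index $n_1$ is large, so Lemma~\ref{lem:ladder}ii) applies. Passing through at most five sections, we obtain
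\[
E_i\le C|X_0|^2\qquad\text{for all }i\le4^{n_2+1}.
\]
If there are further agents, then section $n_2$ has a ladder. At its rear cut, $E_{\mathrm{rear}}\le C16^{-n_2}|X_0|^2\le C\omega^4|X_0|^2$. For every agent $i$ behind this cut, (\ref{eq:flux}) and $u_i\ge1/C$ give
\[
c\,\omega^2|X_i|^2\le J_{i-1}\le J_{\mathrm{rear}}\le C\omega^4|X_0|^2 .
\]
Thus $|T_{0,i}(\jmath\omega)|\le C$ for all $i$.

\emph{Part ii), high frequencies.} For $\omega\ge\omega_0$, (\ref{eq:flux}) and c) give
\[
c\sum_{i\ge1}|X_i|^2\le J_0=\re\frac{\kappa_1\bar X_0(X_0-X_1)}{\jmath\omega}\le C|X_0|\,|X_1| .
\]
Hence $|X_i|\le C|X_0|$ for all $i$. Together with stability, this proves ii).

\emph{Part iii).} Let $\sqrt N\omega$ be below a small constant. Then (\ref{eq:head}) and (\ref{eq:pert}) apply to the whole platoon with $2^n\le\sqrt N$. Lemma~\ref{lem:basic} gives $|B_i|=O(\sqrt N\omega)$ and $|X_i|=1+O(\sqrt N\omega)$ for $0\le i\le N$, which implies both claims. For larger $\omega$ they follow from $J_i>0$ and from ii).\qed

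\begin{thebibliography}{99}

\bibitem{Barooah} P.~Barooah, P.~G. Mehta, J.~P. Hespanha, Mistuning-based control design to improve closed-loop stability margin of vehicular platoons, IEEE Trans. Automat. Control 54 (2009).

\bibitem{Chu} L.~J. Chu, Physical limitations of omni-directional antennas, J. Appl. Phys. 19 (1948).

\bibitem{Dinaburg} E.~I. Dinaburg, Ya.~G. Sinai, The one-dimensional Schr\"odinger equation with a quasiperiodic potential, Funct. Anal. Appl. 9 (1975).

\bibitem{HaoBarooah} H.~Hao, P.~Barooah, Control of large 1D networks of double integrator agents: role of heterogeneity and asymmetry on stability margin, arXiv:1011.0791.

\bibitem{HermanSebek} I.~Herman, M.~\v Sebek, Scaling of H-infinity norm in symmetric bidirectional platoons, IFAC NecSys Workshop, 2016.

\bibitem{Horodynski} M.~Horodynski, M.~K\"uhmayer, C.~Ferise, S.~Rotter, M.~Davy, Anti-reflection structure for perfect transmission through complex media, Nature 607 (2022).

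\bibitem{Izrailev} F.~M. Izrailev, A.~A. Krokhin, Localization and the mobility edge in one-dimensional potentials with correlated disorder, Phys. Rev. Lett. 82 (1999).

\bibitem{Kay} I.~Kay, H.~E. Moses, Reflectionless transmission through dielectrics and scattering potentials, J. Appl. Phys. 27 (1956).

\bibitem{Kim} J.~Kim, S.~Torquato, Effective electromagnetic wave properties of disordered stealthy hyperuniform layered media beyond the quasistatic regime, Optica 10 (2023).

\bibitem{Marchenko} V.~A. Marchenko, I.~V. Ostrovskii, A characterization of the spectrum of Hill's operator, Math. USSR-Sb. 26 (1975).

\bibitem{MartinecPlatoon} D.~Martinec, I.~Herman, Z.~Hur\'ak, M.~\v Sebek, Wave-absorbing vehicular platoon controller, Eur. J. Control 20 (2014), arXiv:1311.2095.

\bibitem{Martinec} D.~Martinec, I.~Herman, M.~\v Sebek, A travelling wave approach to a multi-agent system with a path-graph topology, arXiv:1410.0474.

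\bibitem{Moser} J.~Moser, Convergent series expansions for quasi-periodic motions, Math. Ann. 169 (1967).

\bibitem{OConnor} W.~J. O'Connor, Wave-based analysis and control of lump-modeled flexible robots, IEEE Trans. Robot. 23 (2007).

\bibitem{DLMF} F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert, C.~W. Clark (Eds.), NIST Handbook of Mathematical Functions, Cambridge University Press, 2010.

\bibitem{Pates} R.~Pates, K.~Yamamoto, Scale free bounds on the amplification of disturbances in mass chains, arXiv:1802.07040.

\bibitem{Yamamoto} K.~Yamamoto, Dynamics of heterogeneous mass chains via repeated compositions of M\"obius transformations, Proc. MTNS, 2018.

\end{thebibliography}
\end{document}
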